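# Limits of Purification for Convolutional Neural Networks: The One-Hidden-Layer ReLU CNNs Reachable from Clean Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contaminated convolutional neural networks (CNNs) can be purified without labels because gradient training keeps the update of every filter in the span of the training patches. We ask what other relations among the weights are enforced by clean images when the labels cannot be trusted. For one-hidden-layer CNNs with the rectified linear unit (ReLU) activation, we prove that the only others are the known balancedness and sign constraints of each neuron. By varying the labels of as few as two fixed generic images, gradient flow can drive a CNN of any width exactly to any nondegenerate target obeying these constraints. With at least as many images as a filter has entries, under a spanning condition, gradient descent approximates the target in a number of iterations polynomial in the width. It follows that $n$ Gaussian images with $m$ patches of size $k$ have the sharp purification threshold $\epsilon=1-mn/k$ for the hidden layer.

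## I. Introduction

Convolutional neural networks (CNNs) are often trained by one party and used by another, and their weights may be damaged or tampered with on the way. Purification tries to undo the damage without the labels. Gao and Lafferty [1] observed that gradient descent leaves redundancy in the weights, which robust regression can exploit. Lu, Huang and Wang [2] carried this idea to CNNs and proposed it as a defense against poisoning. Their hidden-layer step uses a single fact: the update of each of the $p$ filters lies in the span of the $mn$ training patches in $\mathbb R^k$. This fact survives any manipulation of the labels during training. However, it treats each filter separately, and it says nothing once $mn\ge k$, as is usual in practice.

*Do clean images enforce further relations, which a better purifier could use?* There is reason to expect so. Only $n$ residuals drive all $p(k+1)$ weights. As long as no ReLU switches, neurons with the same activation pattern undergo the same linear map, so a wide network is highly redundant. We show that ReLU switches can destroy all of this redundancy.

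Several works constrain where training can go. Balancedness is conserved by gradient flow [3], and it can freeze the sign of an output weight [4]. Marcotte, Gribonval and Peyré [5], [6] proved that shallow ReLU networks, including CNNs, have no other smooth conservation law valid for *all* datasets. These results do not say which networks arise from *given* images. Control-theoretic orbits describe the invariant manifolds of analytic networks [7], and a local reachability result for reweightings of a fixed sample appears in [8, App. R]. In our setting, short trajectories fill a set whose dimension is bounded independently of $p$, so a global, nonsmooth argument is needed. Labels have also been used as controls in machine teaching [9] and in empirical backdoor attacks [10].

The contributions are the following:

- We determine the set of nondegenerate CNNs reachable from fixed images. The result is exact and global, and it holds for every width, every $n\ge2$ and every $k\ge3$.
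- Under a spanning condition, we show that gradient descent approximates any permitted target in polynomially many iterations.
- We find the sharp contamination threshold for purifiers that must work whatever labels were used. In particular, they need $k>mn$.

Section II formulates the problem, and Section III explains how labels steer training. Section IV gives the main results, and Section V concludes. Supporting lemmas are proved in the Appendix.

## II. Problem Formulation

### A. CNN model

As in [2], the network is

$$f(x)=\frac1{\sqrt p}\sum_{j=1}^p\sum_{i=1}^m\beta_j\,\psi(W_j^TP_ix),\qquad \psi(t)=\max(t,0),\tag{1}$$

where $P_ix\in\mathbb R^k$ is the $i$-th non-overlapping block of $x$. The training images are $x_1,\dots,x_n$. The $mn$ vectors $P_ix_s$ are the *patches*, $V$ is their span, and $r=\dim V$. We assume $k\ge3$, $n\ge2$ and $mn\ge3$. Gaussian initialization means independent $W_j(0)\sim\mathcal N(0,I_k/k)$ and $\beta_j(0)\sim\mathcal N(0,1)$.

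Write $\Pi_E$ for the orthogonal projection onto a subspace $E$. Training neither uses nor changes the part of $W_j$ orthogonal to $V$. We therefore represent neuron $j$ by

$$\xi_j=(\beta_j,w_j),\qquad w_j=\sqrt k\,\Pi_VW_j,$$

and call $\theta=(\xi_1,\dots,\xi_p)$ the *state*.

A patch $a$ is *active* at $w$ if $a\cdot w>0$, and its *wall* is $\{a\cdot w=0\}$. The walls cut $V$ into open *cells*. Let $g_s(w)$ be the sum of the active patches of image $s$. A neuron, or its vector $w$, is *live* if it has active patches in at least two images. A live neuron is *good* if it lies on no wall, or lies on exactly one wall and has $\beta\ne0$.

### B. Corrupted model

The images are clean, but the labels follow an arbitrary *schedule* $y(t)\in\mathbb R^n$, bounded and measurable on a finite time interval. After training we observe

$$\Theta_j=W_j+z_{W_j},\qquad \eta=\beta+z_\beta.\tag{2}$$

Independently for each entry, the noise is drawn from an arbitrary law $Q_i$ with probability $\epsilon$. Otherwise it is zero, and the entry is *intact*. The noise is independent of the images, the initialization and the schedule. A *purifier* is any measurable function of the images, the initialization and $(\Theta,\eta)$.

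### C. Assumptions on the images

A *partial sum* is the sum of a nonempty set of patches from one image. We assume the following throughout.

- **(G1)** A partial sum lies in the span of a set $A$ of at most $k-1$ patches only if all its summands belong to $A$.
- **(G2)** Partial sums over different subsets of one image have different norms.
- **(G3)** No partial sum is orthogonal to a patch of another image.
- **(G4)** If $g,g'$ are partial sums from different images and $a\ne b$ are patches, then $(g\cdot a)(g'\cdot b)\ne(g\cdot b)(g'\cdot a)$.
- **(G5)** There are no patches $a,b$ from different images such that the projection of every other patch onto $\operatorname{span}(a,b)$ lies in $-\operatorname{cone}(a,b)$.

Conditions (G1)–(G4) fail only on a set of measure zero. For (G4), restrict all patches to a plane, where the difference of the two sides is the nonzero polynomial $\det(g,g')\det(a,b)$. By (G1), partial sums are nonzero and $r=\min(k,mn)\ge3$.

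Given (G4), condition (G5) is automatic for images with nonnegative pixels. For standard Gaussian images, symmetry and a union bound show that it fails with probability at most $(mn)^22^{1-mn}$.

## III. Steering of One-Hidden-Layer CNN Algorithm

### A. CNN model training

The loss is $\mathcal L=\frac1{2n}\sum_s(y_s-f(x_s))^2$. One iteration of the gradient descent in [2] updates $\beta$ with step size $\gamma$ and then $W$ with step size $\gamma/k$. The corresponding gradient flow is

$$\dot\xi_j=\sum_{s=1}^nu_s\,B\big(g_s(w_j)\big)\,\xi_j,\qquad u_s=\frac{y_s(t)-f(x_s)}{n\sqrt{pk}},\tag{3}$$

where $B(v)(\beta,w)=(v\cdot w,\ \beta v)$. On its wall, a patch may be counted with any weight in $[0,1]$. A network is *reachable* if some schedule produces it under (3).

The maps $B(v)$ generate Lorentz boosts for the form $q(\xi)=\beta^2-|w|^2$, and

$$[B(v),B(v')](\beta,w)=\big(0,\ (v'\cdot w)v-(v\cdot w)v'\big).\tag{4}$$

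For a subspace $E\subseteq V$, let $\mathfrak g_E$ be the Lie algebra generated by $\{B(v):v\in E\}$, and let $G_E$ be its connected group. We use the following standard facts for $\dim E\ge2$.

- The algebra $\mathfrak g_E\cong\mathfrak{so}(1,\dim E)$ is simple. Its Killing form takes the value $2(\dim E-1)|v|^2$ on $B(v)$.
- If $(\beta,\Pi_Ew)\ne0$, the orbit $\Lambda_E(\xi)=G_E\xi$ is a manifold of dimension $\dim E$. It is the component containing $\xi$ of the set
$$\{\xi':\ w'-w\in E,\ q(\xi')=q(\xi),\ (\beta',\Pi_Ew')\ne0\}.$$

### B. Label selection for CNN steering

If no neuron lies on a wall of image $s$, let $F_s(\theta)$ be the block-diagonal matrix with blocks $B(g_s(w_j))$. A *move* is a step $\theta\mapsto e^{tF_s(\theta)}\theta$, with $t$ of either sign, during which no neuron touches a wall of image $s$. Walls of other images may be crossed. A *route* is a finite sequence of moves, and its *matrix* is the product of their exponentials.

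Routes are reversible. They are also *stable*: a route remains valid, with the same matrices $F_s$, if its starting state and durations are slightly changed.

A move is produced by the labels that make $u_s=\pm1$ and all other residuals zero. Near this trajectory, the other images contribute to (3) at most a constant times the distance to the trajectory. Gronwall's inequality therefore shows that (3) has no other solution for these labels. Algorithm 1 is the discrete version.

> **Algorithm 1: Label selection along a route**
>
> **Input:** A route and a step size $\gamma$.
>
> For each move, with image $s$ and duration $t\neq0$:
>
> 1. Split $t$ into $\lceil |t|n\sqrt{pk}/\gamma\rceil$ equal parts $\tau$.
> 2. For each part, set $y_s=f(x_s)+n\sqrt{pk}\,\tau/\gamma$ and $y_{s'}=f(x_{s'})$ for $s'\ne s$, and run one iteration of gradient descent.
>
> **Output:** The trained network.

## IV. Theoretical Reachability Guarantee

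The key step is that one neuron can be rewritten while all others return to their places. In Lemma 1 and Appendix A, we allow only routes along which neuron 1 stays good. Write $\theta'\sim\theta$ if such a route joins the two states. Let $\mathfrak L(\theta)$ be the Lie algebra generated by all defined matrices $F_s(\theta')$ with $\theta'\sim\theta$. A state is *off-wall* if no neuron lies on a wall.

**Lemma 1.** *Let $\theta$ and $\theta'$ be off-wall states that differ only in neuron 1, with $\xi_1'\in\Lambda_V(\xi_1)$. Suppose that $\xi_1$ and $\xi_1'$ are live and are not positive multiples of any of $\xi_2,\dots,\xi_p$. Then $\theta'\sim\theta$.*

*Proof of Lemma 1.* We use Lemmas 2–7 of the Appendix. We first show that

$$\mathfrak g_V\oplus0\oplus\dots\oplus0\subseteq\mathfrak L(\theta).\tag{5}$$

By Lemma 4, the vectors $g_s$ met by neuron 1, viewed as a network of width one, span $V$. Each nonzero one is met at an off-wall point, after a short further move if necessary. By Lemma 7, the first blocks of the generators of $\mathfrak L(\theta)$ therefore involve vectors spanning $V$.

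Suppose that blocks $1$ and $j\ne1$ agree in every generator. Then they agree in every route matrix. Lemmas 6 and 7 give a route to an off-wall state in which neurons $1$ and $j$ lie in different cells. There some $F_s$ has different blocks $1$ and $j$, a contradiction. Lemma 3 now gives (5).

Let $U$ be the set of good points of $\Lambda_V(\xi_1)$ that are not positive multiples of $\xi_2,\dots,\xi_p$. Then (5) holds at $(\xi,\xi_2,\dots,\xi_p)$ for every $\xi\in U$. Indeed, if $\xi$ lies on a wall, a short move with another active image leads to a state of the kind just treated. By Lemma 2, the equivalence classes cut $U$ into open sets. By Lemma 5, $U$ is connected, so there is only one class. ∎

Call a network *nondegenerate* if its state is off-wall and no $\xi_j$ is a positive multiple of another.

**Theorem 1.** *Let $(\beta(0),W(0))$ and $(\beta^*,W^*)$ be nondegenerate networks of any width. Suppose that each neuron on which they differ is live in both. Then the second is reachable from the first if and only if, for every $j$,*

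$$W_j^*-W_j(0)\in V,\tag{6}$$

$$\beta_j^{*2}-k|W_j^*|^2=\beta_j(0)^2-k|W_j(0)|^2,\tag{7}$$

$$\operatorname{sign}\beta_j^*=\operatorname{sign}\beta_j(0)\quad\text{whenever }q(\xi_j(0))\ge0.\tag{8}$$

*Proof of Theorem 1.* For an off-wall neuron, (6)–(8) say that the part of $W_j$ orthogonal to $V$ is unchanged and that $\xi_j^*\in\Lambda_V(\xi_j(0))$. This is necessary, because along any solution (3) is a linear equation for $\xi_j$ with coefficients in $\mathfrak g_V$.

Conversely, use Lemma 1 to bring the differing neurons, one at a time, to live off-wall points of their orbits. Choose each point off the rays through all initial neurons, target neurons and previously chosen points. Then use Lemma 1 again to bring each neuron to its target. ∎

Conditions (6)–(8) never involve two neurons, so width supplies no additional checks. Suppose, for example, that the patches of each of two images positively span $\mathbb R^k$, so that every nonzero filter is live. If $q(\xi_j(0))<0$ for all $j$, then any CNN with pairwise nonparallel off-wall filters can be rescaled, without changing its function, to satisfy (6)–(8). Labels on these two images can thus write any such function, including any backdoor it contains.

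We next bound the training time. Call a state *$\delta$-regular* if, for all $j\ne l$,

$$|\xi_j|\le1/\delta,\qquad |q(\xi_j)|\ge\delta,\qquad |w_j\wedge w_l|\ge\delta,$$

and every $w_j$ is at distance at least $\delta$ from the walls. For fixed images, Gaussian initialization is $p^{-2}$-regular with probability $1-O(1/p)$. We add one assumption.

- **(S)** On every cell, $g_1,\dots,g_n$ span $\mathbb R^k$.

This holds for almost every training set containing $k$ images whose patches each positively span $\mathbb R^k$.

**Theorem 2.** *Assume (S). There is a constant $c$, depending only on the images, with the following property. Let $\delta\le1/2$, let the initial state be $\delta$-regular, and let the target satisfy (6)–(8) and $|\xi_j^*|\le1/\delta$. Then for every $\gamma\le(\delta/p)^c$, some sequence of labels makes gradient descent bring every neuron within $\delta$ of its target in at most $(p/\delta)^c/\gamma$ iterations.*

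*Proof of Theorem 2.* A *polynomial* upper or lower bound means a bound $(p/\delta)^{\pm c}$, with $c$ depending only on the images. We move the neurons one at a time.

*Step 1: a path for one neuron.* Let $\omega=w/|w|$ be its initial direction. Boosts along $\omega$ move $(\beta,w\cdot\omega)$ along a branch of a hyperbola, and by (7)–(8) this branch contains $(\beta^*,|w^*|)$. Boost to a point within $\delta/4$ of it at which $|\beta|\ge\delta/8$ and $w\cdot\omega\ge\delta/8$. Along the way the direction stays $\omega$, with $|w|\ge\delta/8$ and $|\xi|\le2/\delta$. Since $|q|\ge\delta$, the boost has polynomially bounded norm.

Next rotate $w$ along a great circle to a direction $\omega'$ within $\delta^2/8$ of the target direction (arbitrary if $w^*=0$). The neuron ends within $\delta/2$ of its target.

To choose $\omega'$, let $Y$ range over the intersections of two walls and the lines through the other current filters. There are $O(p)$ such subspaces, each of dimension at most $k-2$. By a volume count, we can take $\omega'$ at polynomial distance from all walls and all subspaces $Y+\mathbb R\omega$. This bound does not depend on earlier choices, so it does not deteriorate from one neuron to the next. By regularity and the earlier choices, $\omega$ is at polynomial distance from each $Y$. Hence so is every unit vector in $\operatorname{span}(\omega,\omega')$.

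*Step 2: a route.* Along this path, the hypotheses of Lemma 9 hold with a polynomial $\mu$. Cut the boost and the rotation into polynomially many pieces and apply Lemma 9 to each. Doing so for all neurons gives a route of polynomially many moves, each of duration at most one.

During a move with image $s$, all neurons keep a polynomial distance from the walls of image $s$. Let $M(t)$ be the matrix of the route up to time $t$. Each of its blocks is a product of the accumulated boost of that neuron and a bounded number of rotations and factors close to $I$. Thus $M(t)$ and $M(t)^{-1}$ are polynomially bounded.

*Step 3: discretization.* Run Algorithm 1, with iterates $\theta_i$. The update of $\beta$ multiplies the residual vector by $I-\gamma\Gamma$, where

$$\Gamma_{ss'}=\frac1{npk}\sum_j\big(g_s(w_j)\cdot w_j\big)\big(g_{s'}(w_j)\cdot w_j\big).$$

All $g_s$ are bounded, and $|\tau|\le\gamma$. So, as long as the deviation from the route is below the wall distance of Step 2,

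$$\theta_{i+1}=e^{\tau F_s}\theta_i+\varepsilon_i,\qquad|\varepsilon_i|\le\gamma|\tau|(p/\delta)^{c}.$$

The deviation after $i$ iterations is $\sum_{l<i}M(t_i)M(t_{l+1})^{-1}\varepsilon_l$, which is at most $\gamma$ times a polynomial. For polynomially small $\gamma$, induction keeps it below both the wall distance and $\delta/2$. The iteration count follows from Algorithm 1. ∎

Step 3 applies to any fixed route. Hence gradient descent also approximates every reachable target in Theorem 1 as $\gamma\to0$, without (S).

We now return to purification.

**Theorem 3.** *Let the images be independent standard Gaussian vectors, and let the initialization be Gaussian.*

*(a) There is a purifier that, for any schedule and any laws $Q_i$, almost surely recovers every filter with more than $mn$ intact entries.*

*(b) There is a random network that is reachable with probability at least*

$$1-(mn)^22^{1-mn}-2pn\,2^{-m(n-1)}$$

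*and has the following property. With $Q_i=\mathcal N(1,1)$, every purifier almost surely fails on every filter with at most $\min(k,mn)-2$ intact entries.*

*Consequently, let $k\to\infty$ with $mn/k\to\rho>0$, $\log p=o(k)$ and $\epsilon\in(0,1)$ fixed. With probability tending to one, the whole hidden layer is recovered in (a) if $\epsilon<1-\rho$, and no filter is recovered in (b) if $\epsilon>1-\rho$.*

*Proof of Theorem 3.* (a) We use the usual minimum-distance decoder (cf. [11]). Choose $v\in V$ agreeing with $\Theta_j-W_j(0)$ in the most coordinates, and output $W_j(0)+v$. A wrong answer gives a nonzero vector of $V$ that agrees with $z=z_{W_j}$ on a set $S$ of $mn+1$ coordinates.

The rows $S$ of the patch matrix form an $(mn+1)\times mn$ Gaussian matrix. It is almost surely injective, so $z_S\ne0$. Since $z_S$ is independent of this matrix, it lies in the column space with probability zero. There are finitely many sets $S$.

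(b) Keep $\beta=\beta(0)$ and the parts of the filters orthogonal to $V$. Draw each $w_j$ independently and uniformly from the sphere of radius $|w_j(0)|$ in $V$. Conditions (6)–(8) hold. Given the images, this network has the same law as the initialization, and both are almost surely nondegenerate. Each neuron fails to be live with probability at most $n2^{-m(n-1)}$. Theorem 1 gives the stated probability.

Condition on the images and the initialization. Then $\eta$ and the other filters carry no information about $W_j$. Reveal which entries of $W_j$ are intact. If there are at most $r-2$ of them, then given their values, $W_j$ is uniform on a sphere of dimension at least one and almost surely positive radius. The remaining observations multiply this law by a positive Gaussian likelihood. The posterior therefore has no atoms, and every estimate is almost surely wrong.

The last assertion follows from Hoeffding's inequality for the number of intact entries and a union bound over the filters. ∎

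The network in (b) is also a fixed point of the full purification algorithm of [2], since both $\ell_1$ programs there have zero residual. When $mn\ge k$, an attacker who controls only the labels can thus point the filters in arbitrary generic live directions, and that algorithm changes nothing. This does not conflict with [2], whose guarantees assume fixed labels.

## V. Conclusion

Clean images confine the live neurons of a one-hidden-layer ReLU CNN only through the patch span, balancedness and a sign. No purifier that is valid for all label schedules can gain from width, and its best possible threshold is $1-mn/k$. The converse concerns gradient flow with time-varying real labels. It does not apply to a purifier that knows the labels were constant. The decoder attaining the threshold uses exhaustive search.

Two directions remain open: (1) a polynomial bound with only two images, and (2) the dependence of the exponent in Theorem 2 on $k$, $m$ and $n$.

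## Appendix: Proof

### A. Additional lemmas of Lemma 1

We use two observations repeatedly.

**(A1)** Suppose a neuron with $\beta\ne0$ lies on the wall of $a$. Suppose image $s$ does not contain $a$ and has $g_s\ne0$. Then a move with $s$ crosses the wall transversally, since $\frac d{dt}\,a\cdot w=\beta\,a\cdot g_s\ne0$ by (G3).

**(A2)** Suppose $E$ contains partial sums from two images. By (G4), the projections onto $E$ of any two patches are linearly independent. On an orbit $\Lambda_E$, the map $(\beta,w)\mapsto w$ is at most two-to-one, and $\beta=0$ confines $w$ to a sphere. Hence the points lying on two walls, or on one wall with $\beta=0$, form a closed semialgebraic set of codimension at least two. Removing a set of this kind from a connected manifold leaves a connected dense open set.

The first lemma adapts the proof of the orbit theorem [12].

**Lemma 2.** *(a) $\mathfrak L(\theta)\subseteq\mathfrak L(\theta')$ for all $\theta'$ near $\theta$. (b) For all sufficiently small $L\in\mathfrak L(\theta)$, $e^L$ is the matrix of a route from $\theta$.*

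*Proof.* Finitely many routes suffice to generate $\mathfrak L(\theta)$, so (a) follows from stability.

For (b), let $\mathfrak M(\theta)$ be the span of the matrices $Y=M^{-1}F_s(M\theta)M$, where $M$ is the matrix of a route from $\theta$. For small $t$, $e^{tY}$ is a route matrix: follow the route, make a short move, and follow the route backward.

Let $Y'$ be another spanning element. Appending its route shows that $e^{-tY}Y'e^{tY}\in\mathfrak M(\theta)$. Differentiating at $t=0$ shows that $\mathfrak M(\theta)$ is a Lie algebra. For a move with generator $F$ we have $F\in\mathfrak M(\theta)$, and therefore

$$\mathfrak M(e^{tF}\theta)=e^{tF}\mathfrak M(\theta)e^{-tF}=\mathfrak M(\theta).$$

So $\mathfrak M$ is constant on the class of $\theta$ and equals $\mathfrak L(\theta)$. Choose a basis $Y_1,\dots,Y_D$ among the spanning elements. For small $t_i$, the products $e^{t_1Y_1}\cdots e^{t_DY_D}$ are route matrices, and they cover a neighborhood of $I$ in the associated Lie group. ∎

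The next lemma is a Goursat-type argument, as in [13].

**Lemma 3.** *Let $\mathfrak L$ be generated by block-diagonal matrices $(B(v_1^\alpha),\dots,B(v_p^\alpha))$. For each $\alpha$, assume the vectors $v_j^\alpha$ are zero or partial sums of a single image. Suppose $E=\operatorname{span}_\alpha v_1^\alpha$ has dimension at least two. Let $J=\{j:v_j^\alpha=v_1^\alpha\text{ for all }\alpha\}$. Then for each $L\in\mathfrak g_E$, $\mathfrak L$ contains the matrix with blocks $L$ on $J$ and $0$ elsewhere.*

*Proof.* For a set $T$ of indices, let $I_T$ consist of the first blocks of those elements of $\mathfrak L$ that vanish on $T$. This is an ideal of the simple algebra $\mathfrak g_E$.

Suppose $I_{\{j\}}=0$, and put $E_j=\operatorname{span}_\alpha v_j^\alpha$. Then $B(v_j^\alpha)\mapsto B(v_1^\alpha)$ extends to a surjective homomorphism $\mathfrak g_{E_j}\to\mathfrak g_E$. The source cannot be abelian, so it is simple and the map is an isomorphism. Comparing dimensions and Killing forms gives $|v_j^\alpha|=|v_1^\alpha|$ for all $\alpha$. Hence $j\in J$ by (G2).

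Thus $I_{\{j\}}=\mathfrak g_E$ for all $j\notin J$. Since $[I_T,I_{T'}]\subseteq I_{T\cup T'}$ and $[\mathfrak g_E,\mathfrak g_E]=\mathfrak g_E$, we get $I_{J^c}=\mathfrak g_E$. ∎

Lemmas 4–6 concern a network of width one. There $\mathfrak L(\xi)=\mathfrak g_{E(\xi)}$, where $E(\xi)$ is the span of the vectors $g_s$ met in the class of $\xi$.

**Lemma 4.** *$E(\xi)=V$ for every good neuron $\xi$.*

*Proof.* Choose a good $\xi_0$ for which $E=E(\xi_0)$ has minimal dimension. By (A1) we may take it off-wall. It suffices to show that $E=V$.

*Step 1: the class of $\xi_0$ is large.* Let $U$ be the component of $\xi_0$ in the live part of $\Lambda_E(\xi_0)$. Its set $U^\circ$ of good points is connected and dense, by (A2). The class of $\xi_0$ meets $U^\circ$ in an open set, by Lemma 2(b).

If $\xi\in U^\circ$ is a limit of this set, then $E(\xi)\subseteq E$ by Lemma 2(a), and equality holds by minimality. So the class of $\xi$ contains a neighborhood of $\xi$ in $U^\circ$, and $\xi\sim\xi_0$. Thus all of $U^\circ$ is equivalent to $\xi_0$.

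If a patch $a$ takes both signs on $U$, its wall meets $U^\circ$. By (A1) the wall can be crossed there. The two values of $g_s$ for the image containing $a$ differ by $a$, so $a\in E$.

*Step 2: passing to infinity.* Let $g,g'$ be nonzero values of $g_s(w_0)$ for two images. The vector $v=g/|g|+g'/|g'|$ has positive inner product with $g$, $g'$ and $w_0$. Perturb $v$ within $E$ so that it lies on no wall. The ray $w_0+tv$, $t\ge0$, is live and has increasing norm, so it lifts to $U$. For large $t$ it has the same active patches as $v$. Hence $g_s(v)\in E$ for all $s$.

Let $K$ be the component of $v$ among the live vectors of $E$. For any path $v(\sigma)$ from $v$ in $K$ and all large $t$, the path $w_0+tv(\sigma)$ is live and lifts to $U$. So every patch that takes both signs on $K$ belongs to $E$.

*Step 3: $E$ is spanned by patches.* Let $D\subseteq K$ be the cell of $v$ in the arrangement that the walls induce on $E$. Its closure contains no line, because the patches span $V$. Hence the projections onto $E$ of the patches defining its facets span $E$.

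By (A2), a generic point of a facet lies on the wall of a single patch $a$. If this point is live, then $a$ takes both signs on $K$. If it is not live, then $a$ is the only active patch of its image on $D$, so $a=g_s(v)$ for some $s$. In both cases $a\in E$.

*Step 4: contradiction.* Suppose $E\ne V$, and let $A$ be a basis of $E$ consisting of patches. By (G1), $A$ contains every patch in $E$ and every patch active at $v$. So any patch $b\notin A$ is negative at $v$ and nonpositive on $K$.

Use the coordinates $z_a=a\cdot z$, $a\in A$, on $E$. Let $K_0$ be the set of $z$ having positive coordinates from at least two images. It is live and contains $v$. It is connected, since increasing all coordinates leads to the positive orthant. Thus $K_0\subseteq K$.

Write $\Pi_Eb=\sum_{a\in A}c_aa$. Then $\sum_ac_az_a\le0$ on $K_0$, so every $c_a\le0$. If $|A|=2$, this contradicts (G5). If $|A|\ge3$, then $A\setminus\{a\}$ meets two images for all but at most one $a$. For such $a$ we may let $z_a\to-\infty$ within $K_0$, which forces $c_a=0$. So $\Pi_Eb$ is a multiple of a single patch of $A$, contradicting (A2). ∎

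**Lemma 5.** *For live $\xi$, the good points of $\Lambda_V(\xi)$ outside any finite union of rays form a connected set.*

*Proof.* The set $\Omega$ of live vectors is the union of the convex wedges $\{a\cdot w>0,\ b\cdot w>0\}$, where $a,b$ come from different images. Two wedges sharing a patch intersect, because any three patches are independent. These pairs are the edges of a connected graph, so $\Omega$ is connected.

The live part of $\Lambda_V(\xi)$ is homeomorphic to $\Omega$ if $q\ge0$, and to $\mathbb R\times\{w\in\Omega:|w|=1\}$ if $q<0$. By (A2) and $r\ge3$, the points removed have codimension at least two. ∎

**Lemma 6.** *Let $\xi$ be good, and let $\xi'\ne0$ not be a positive multiple of $\xi$. Some one-neuron route from $\xi$, with matrix $M$, ends off-wall with $M\xi$ and $M\xi'$ strictly on opposite sides of a wall.*

*Proof.* By Lemmas 2, 4 and 5, all good points of $\Lambda_V(\xi)$ are equivalent. Keeping two patches from different images active, a third patch $a$ can take either sign. So some route, with matrix $M_0$, ends at a good point $\zeta=M_0\xi$ on the wall of $a$. Put $\zeta'=M_0\xi'$ and $\ell(\beta,w)=a\cdot w$.

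For small $L\in\mathfrak g_V$, $e^LM_0$ is a route matrix. If the lemma fails, then $\ell(e^L\zeta)\,\ell(e^L\zeta')\ge0$ for all such $L$. Since $\ell(\zeta)=0$ and $\ell(B(a)\zeta)\ne0$, this gives $\ell(\zeta')=0$. It then gives $\ell(L\zeta')=\kappa\,\ell(L\zeta)$ for some $\kappa\ge0$ and all $L$.

Write $\zeta'-\kappa\zeta=(\beta,w)$, so that $a\cdot w=0$. Taking $L=B(a)$ gives $\beta=0$. Taking $L=[B(a),B(w)]$ gives $|a|^2|w|^2=0$, by (4). Hence $\xi'=\kappa\xi$, a contradiction. ∎

Other neurons can obstruct a one-neuron route by running into walls. The next lemma removes this obstruction by leaving them in neighboring cells.

**Lemma 7.** *Let $\theta$ be off-wall with $\xi_1$ live. Let $M$ be the matrix of a one-neuron route from $\xi_1$ that ends off-wall. Then there are routes from $\theta$ to off-wall states whose first blocks are arbitrarily close to $M$.*

*Proof.* Let $C$ be the cell of neuron 1, and call the neurons in $C$ its *residents*. Let $E$ be the span of the vectors $g_s$ on $C$.

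*Step 1: moving one cell.* By Lemmas 2 and 3, any element of $G_E$ near $I$ can be applied to the residents while all other neurons stay fixed. The same then holds for the endpoint of any path from $I$ in $G_E$ that keeps all residents in $C$. Indeed, the set of attainable times along the path is open and closed.

Let $Z\subset G_E$ consist of the matrices after which some resident lies on a wall with $\beta=0$, or the residents touch two different walls. This is a closed semialgebraic set. The first event has codimension at least two, by (A2) and because orbit maps are submersions. Away from it, the functions $a\cdot w_j$ and $b\cdot w_l$ defining two contacts have derivatives $\beta_j\,a\cdot v$ and $\beta_l\,b\cdot v$ in the direction $B(v)$. These are independent by (A2). Thus $Z$ has codimension at least two.

*Step 2: reaching a point or crossing one wall.* Let $O$ be the component of $I$ in $\{H\in G_E:H\xi_1\text{ lies in }C\}$. Let $H\in\overline O$ with $H\xi_1$ good, and let $N$ be a neighborhood of $H$. We claim that some route from $\theta$ ends off-wall with first block in $N$. If $H\xi_1$ lies on a wall, we also require neuron 1 to end just beyond that wall.

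We use induction on the number of residents. Shrink $N$ so that it is open and connected and so that, on $N$, neuron 1 is good and meets no further wall. Choose a path $H(t)$ in $(O\cup N)\setminus Z$ from $I$ to a point of $N$, beyond the wall if there is one. If no resident touches a wall along this path, Step 1 proves the claim.

Otherwise let $t_0$ be the first time of contact. Only one wall is touched, and each touching resident has $\beta\ne0$. Select one of them, choosing neuron 1 if possible. Since $C$ is live, (A1) gives a short move from the state at time $t_0$ that carries the selected neuron out of $C$ and ends off-wall. Neurons that were not touching stay in their cells. By stability, the same move works from a slightly earlier state, which is attainable by Step 1. The resulting first block $H'\in G_E$ is as close to $H(t_0)$ as we wish.

If neuron 1 was selected, then $H(t_0)\in N$ and we are done. Otherwise $H'\in O$ and $C$ has fewer residents. Apply the induction hypothesis to the new state and $HH'^{-1}$.

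*Step 3: a whole route.* Discard the moves with $g_s=0$. By (A1), all wall contacts of the one-neuron route are transversal, so there are finitely many. Perturb the durations so that no move ends on a wall. Apply Step 2 to the first move, stopped at its first crossing if it has one. By stability, the rest of the route is valid from the resulting position of neuron 1, and it has one move or one crossing fewer. Induction completes the proof. ∎

### B. Additional proof of Theorem 2

Assume (S). Constants depend only on the images, and $\lambda,\mu$ are below a small constant. Call a state *$\lambda$-clear* if

- all $|\xi_j|\le1/\lambda$;
- at most one of the distances between a neuron and a wall is below $\lambda$;
- the neuron concerned, if there is one, has $|\beta|\ge\lambda$.

**Lemma 8.** *There is a constant $c$ such that, from a $\lambda$-clear state, any $M\in G_V$ with $\|M-I\|\le\lambda^c$ can be applied to all neurons. If a neuron lies on a wall, $M$ can instead be applied to that neuron alone. The route has at most $c$ moves, each of duration at most $\lambda^3$. During a move with image $s$, all neurons stay at distance at least $\lambda^7$ from the walls of image $s$.*

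*Proof.* Regard $F_s$ as having one block for each cell, so that it does not depend on $p$. By Lemma 3 and (S), these matrices generate the direct sum of one copy of $\mathfrak g_V$ per cell.

We use the quantitative Chow–Rashevskii theorem, given by the commutator construction in the ball-box theorem [14, Ch. 2]. It provides a constant $c_1$ such that, for small $\tau$, every family $(M_C)\in\prod_CG_V$ within $\tau^{c_1}$ of the identity is a product of at most $c_1$ factors $e^{tF_s}$ with $|t|\le\tau$.

Take $\tau=\lambda^8$. Such a product displaces each neuron by $O(\lambda^7)$ at most. So if all wall distances are at least $\lambda^6$, any family close enough to the identity can be applied cell by cell. This proves the lemma in that case.

Otherwise one neuron $j$ is within $\lambda^6$ of the wall of a patch $a$. By (S), some image $s$ not containing $a$ has $g_s\ne0$ on the two adjacent cells. Let $H=e^{\lambda^3F_s}$, with blocks $h_C$. The blocks of the two adjacent cells agree. The moves $H^{\pm1}$ displace every neuron by $O(\lambda^2)$. By (G3), they put neuron $j$ on opposite sides of the wall, at distance at least a constant times $\lambda^4$.

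To apply $M$ to all neurons, perform $H$, then the family $(h_CMh_C^{-1})$, then $H^{-1}$.

To apply $M$ to neuron $j$ alone, let $C$ be the cell into which $H$ carries it. Perform, in order,

$$H,\qquad h_CMh_C^{-1}\text{ on }C,\qquad H^{-2},\qquad h_C^{-1}M^{-1}h_C\text{ on }C,\qquad H.$$

The factors cancel for every other neuron. Neuron $j$ is outside $C$ at the fourth operation, so its factors multiply to $M$. ∎

**Lemma 9.** *Suppose a state is $\mu$-clear and $|w_j\wedge w_l|\ge\mu$ for all $j\ne l$. Then any $M\in G_V$ with $\|M-I\|\le(\mu/p)^c$ can be applied to any one neuron alone. This takes at most $(p/\mu)^c$ routes from Lemma 8, each with $\lambda\ge(\mu/p)^c$.*

*Proof.* We rotate the whole network until the chosen neuron, say neuron 1, lies on a wall. We then act on it alone and rotate back. Here polynomial bounds refer to $p/\mu$.

*Step 1: a small boost.* A boost with velocity $z$ replaces $\beta_j$ by $(1-|z|^2)^{-1/2}(\beta_j+z\cdot w_j)$. Clearness gives $|w_j|\ge\mu$. A volume count in a ball of polynomially small radius therefore gives a boost $M_0$ after which all $|\beta_j|$ have a polynomial lower bound. Apply $M_0$ to all neurons by Lemma 8. The hypotheses persist with $\mu/2$.

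*Step 2: double contacts are rare.* For a Haar-distributed $R\in SO(k)$ and neuron–patch pairs $(j,a)\ne(l,b)$, we claim that

$$\mathbb P\big(|a\cdot Rw_j|\le\lambda,\ |b\cdot Rw_l|\le\lambda\big)\le\mu^{-c}\lambda^{5/4}.\tag{9}$$

Normalizing all four vectors costs only a power of $\mu$. If $j=l$, the probability is then $O(\lambda^2)$, since $k\ge3$.

If $j\ne l$, put $\omega=Rw_j$. Given $\omega$, we have $Rw_l=\alpha\omega+\sigma\nu$, where $\alpha$ is fixed, $\sigma\gtrsim\mu^3$, and $\nu$ is uniform on the unit sphere of $\omega^\perp$. The event $|a\cdot\omega|\le\lambda$ has probability $O(\lambda)$. Its intersection with $\{|\Pi_{\omega^\perp}b|\le\sqrt\lambda\}$ has probability $O(\lambda^{3/2})$. Outside the latter set, the second condition in (9) confines one coordinate of $\nu$ to an interval of length $2\sqrt\lambda/\sigma$. This has probability $O(\lambda^{1/4}\sigma^{-1/2})$, which proves (9).

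*Step 3: a rotation.* Let $R(t)=e^{tA}$, where $A$ is uniform among the skew-symmetric matrices of operator norm at most $3$. For $t\le\mu^3$, at most one wall distance is below $\mu/4$. For $t\in[\mu^3,1]$, the law of $R(t)$ has density at most $\mu^{-c}$ with respect to Haar measure, because $3<\pi$.

Wall distances are $O(1/\mu)$-Lipschitz in $t$. Apply (9) to all pairs and to a time grid with spacing of order $\lambda\mu$. The probability that two wall distances are ever below $\lambda$ simultaneously is at most $p^2\mu^{-c}\lambda^{1/4}$.

On the other hand, neuron 1 meets a wall with probability bounded below by a constant. Indeed, for a fixed patch $a$ with $a\cdot w_1\ne0$, a suitable plane rotation through angle $2$ reverses the sign of $a\cdot w_1$, and so do all rotations in a neighborhood of fixed size.

Hence, for a polynomially small $\lambda$, there are $A$ and $t^*\le1$ such that the rotated states are $\lambda$-clear on $[0,t^*]$ and neuron 1 lies on a wall at $t^*$.

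*Step 4: conjugation.* Apply $R(t^*)$ to all neurons in polynomially many small increments, using Lemma 8. Put $N=R(t^*)M_0$, and apply $NMN^{-1}$ to neuron 1 alone. Then undo the increments and the boost, again by Lemma 8. If $M$ is polynomially close to $I$, the states on the way back are clear with half the previous constants, so the lemma still applies. The net effect is $M$ on neuron 1 and the identity on every other neuron. ∎
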